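# The Optimal Ratio for Online Budgeted Social Choice in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In online budgeted social choice, $n$ agents arrive one at a time and rank $m$ candidates, while a decision maker irrevocably fills a slate of size $k$. For random arrivals, Oren and Lucier (2014) obtained the ratio $1-(1-1/k)^k-o(1)$ when $m<n^{1/3-\epsilon}$.

We determine the optimal ratio as $m/k\to\infty$, including leading constants. It is governed by $c=n/(m\ln(m/k))$. As $c\to\infty$, the ratio is $1-(1+o(1))(9/(2c))^{1/3}$. For constant $c$, it tends to a limit given by an explicit differential equation. As $c\to0$ with $n/m\to\infty$, it is $(1+o(1))\,c\ln(1/c)$. Its worst value over all $n$ is $(1+o(1))\ln\ln(m/k)/\ln(m/k)$. A polynomial-time algorithm attains the ratio of Oren and Lucier whenever $c\to\infty$.

## Introduction

Consider a library that can afford $k$ subscriptions from a catalogue of $m$ journals. Readers come in one at a time and report their preferences. Each is served from the subscriptions held at that moment, and no subscription can be cancelled. By waiting, the library learns what is in demand, but it leaves the early readers unserved.

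This is the online budgeted social choice problem of Oren and Lucier (2014). Their main theorem concerns an arbitrary positional scoring rule and an arbitrary set of agents arriving in random order. Put $\gamma_k=1-(1-1/k)^k$. The theorem says that if $m<n^{1/3-\epsilon}$, then running the greedy algorithm on an initial sample earns a $\gamma_k-o(1)$ fraction of the offline optimum.

Three questions remain. How many agents are really needed? How fast can the regret vanish, as Oren and Lucier ask in their conclusions? And what can be achieved when agents are scarce?

**Results.** We answer these questions in terms of $L=\ln(m/k)$ and $c=n/(mL)$. Theorem 1 gives the best ratio of any randomized online algorithm as $m/k\to\infty$.

| Number of agents | Optimal ratio |
|---|---|
| $c\to\infty$ | $1-(1+o(1))\,(9/(2c))^{1/3}$ |
| $c\to c_0\in(0,\infty)$ | $r(c_0)+o(1)$, with $r$ defined by (2) below |
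| $c\to0$ and $n/m\to\infty$ | $(1+o(1))\,c\ln(1/c)$ |
| worst case over all $n$ | $(1+o(1))\,(\ln L)/L$ |

Thus the threshold lies at $m\ln(m/k)$ agents rather than $m^3$. The hard instances use the plurality rule and hide the best candidates behind many layers of decoys. The matching guarantees come from studying how the best score on the sample grows with the sample size.

We also give a polynomial-time algorithm with ratio $\gamma_k(1-3c^{-1/3})$ for all $n$, $m$ and $k$ (Theorem 5). A variant attains the third row, with its constant, in polynomial time. The algorithm for the first row enumerates slates, so it is polynomial for fixed $k$. The algorithm for the second row is obtained from the minimax theorem, and we make no claim about its running time.

## Related Work

The offline objective goes back to Chamberlin and Courant (1983). Lu and Boutilier (2011) showed that greedy selection has ratio $\gamma_k$, and it is NP-hard to improve on $1-1/e$ by a constant (Feige 1998). Irrevocable selection against an adversarial order was studied by Awerbuch et al. (1996). For that order, Oren and Lucier bound the ratio by $O(\log\log m/\log m)$. We show that this bound already holds in random order, where it is tight.

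Later work on online committees lets the candidates arrive instead of the voters (Do et al. 2022), or evaluates only the final committee (Dey, Talmon, and van Handel 2017). The latter paper shows that $O(\epsilon^{-2}k\log m)$ sampled approval ballots give additive error $\epsilon n$. We know of no earlier information-theoretic lower bound for the random-order problem.

Our algorithms use the exponential mechanism of McSherry and Talwar (2007). Its greedy version is due to Gupta et al. (2010), and the one-sided stability used in Lemma 6 is due to Ghazi et al. (2024). Passing from stability to performance on unseen data is a standard step (Bousquet and Elisseeff 2002). The order of the error in Theorem 5 can also be obtained from multiplicative Chernoff bounds, as in the subsampling analysis of Ghazi et al. Our main contribution is the matching pair of bounds in Theorem 1.

Relations between increments of a log-partition function and training and test scores are familiar in statistical learning (Watanabe 2009; LaMont and Wiggins 2017). Smoothing a choice by random perturbations follows Kalai and Vempala (2005). Proposition 4 rests on a classical balls-into-bins estimate (Raab and Steger 1998).

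## Preliminaries

There is a set $A$ of $m$ candidates, a set $N$ of $n$ agents, a budget $1\le k<m$, and a score vector $1=v_1\ge\dots\ge v_m\ge0$. If agent $i$ ranks $a$ in position $j$, then $F_i(a)=v_j$. Write
$$F_i(S)=\max_{a\in S}F_i(a),\qquad F_i(\emptyset)=0,\qquad F_T=\sum_{i\in T}F_i,\qquad OPT=\max_{|S|=k}F_N(S).$$
Each $F_i$ is monotone and submodular. *Plurality* is the vector $(1,0,\dots,0)$.

**The online problem.** The algorithm knows $n,m,k$ and $v$. The agents arrive in uniformly random order, and $T_t$ is the set of the first $t$ of them. After seeing an agent's ranking, the algorithm may add candidates to its slate, up to $k$ in total. The agent then scores the current slate. Let $V$ be the sum of these scores, so that $V\le OPT$. The optimal ratio is
$$\rho=\rho(n,m,k)=\inf_v\ \sup_{\text{algorithms}}\ \min_{\text{profiles}}\ \frac{E[V]}{OPT}.$$
Throughout,
$$L=\ln\frac mk,\quad \lambda=\frac nm,\quad c=\frac\lambda L,\quad \epsilon=c^{-1/3},\quad R=\Big(\frac92\Big)^{1/3},\quad H=\ln\binom mk\le k(L+1).$$

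**Two baselines.** A uniformly random $k$-set chosen at the start earns at least $k\lambda$ in expectation. Hence $OPT\ge k\lambda=ckL$. Adding the favorites of the first $k$ agents earns at least $\min(n,k)$.

**Tools.** Let $P$ be the distribution proportional to $e^{\eta g}$ on a finite set $\Omega$, where $\eta>0$. Then $\eta E_P[g]$ equals $\ln\sum e^{\eta g}$ minus the entropy of $P$. By Jensen's inequality, every nonempty $\Omega'\subseteq\Omega$ satisfies
$$E_P[g]\ \ge\ \frac1{|\Omega'|}\sum_{s\in\Omega'}g(s)-\frac1\eta\ln\frac{|\Omega|}{|\Omega'|}.\tag{1}$$

Put $\phi(u)=(1+u)\ln(1+u)-u$ for $u\ge0$. We use three standard inequalities.

- *Chernoff's bound.* A binomial variable of mean at most $\nu$ exceeds $(1+u)\nu$ with probability at most $e^{-\nu\phi(u)}$.
- *Hoeffding's comparison* (1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
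- *Gaussian hypercontractivity* (O'Donnell 2014, Section 11.1). Let $Y,Y'$ be jointly Gaussian standard variables with correlation in $[0,\kappa]$, where $\kappa\le1$. Then $E[f(Y)g(Y')]\le\|f(Y)\|_{1+\kappa}\|g(Y')\|_{1+\kappa}$ for bounded $f,g$.

## The Random Order Model

Let $\omega$ be the inverse function of $\phi$. For $c_0>0$, consider the equation
$$h(1)=\frac1{c_0},\qquad h'(x)=-\frac{x-1}{x}\ \omega\!\left(\frac{h(x)}{x-1}\right).\tag{2}$$
Since $\omega(z)=o(z)$ as $z\to\infty$, the right side extends continuously by $0$ at $x=1$. Since $\omega'=1/\ln(1+\omega)$, it is locally Lipschitz in $h$ on $\{x\ge1,\ h>0\}$. So (2) has a unique $C^1$ solution as long as $h>0$.

The bound $\omega(z)\ge\sqrt{2z}$ gives $(\sqrt{2h})'\le-\sqrt{x-1}/x$. Hence $h$ reaches zero at a finite point $D>1$. Define
$$r(c_0)=1/D.$$

**Theorem 1.** *The following hold along every sequence of parameters with $m/k\to\infty$.*

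*(a) If $c\to\infty$, then $\rho=1-(1+o(1))\big(\frac9{2c}\big)^{1/3}$.*

*(b) If $c\to c_0\in(0,\infty)$, then $\rho\to r(c_0)$.*

*(c) If $c\to0$ and $n/m\to\infty$, then $\rho=(1+o(1))\,c\ln(1/c)$.*

*(d) $\inf_n\rho(n,m,k)=(1+o(1))\,(\ln L)/L$.*

The next section proves the impossibility results, and the one after it gives the algorithms. All asymptotic statements assume $L\to\infty$.

## Lower Bounds

Our hard inputs use plurality. An agent *votes* for her favorite and ranks the other candidates in a fixed order. Each input will be an exchangeable random sequence, and therefore a random profile presented in uniformly random order. It thus suffices to bound $E[V]/E[OPT]$ for every algorithm.

**Proposition 2.** *If $c\to\infty$, then $\rho\le1-(R-o(1))\epsilon$. If $c\to c_0\in(0,\infty)$, then $\rho\le r(c_0)+o(1)$.*

We divide the candidates into levels, with higher levels more popular but rarer. A candidate of relative popularity $x$ will stay hidden in the level below until a $1-1/x$ fraction of the agents have passed. By then it is worth no more than an ordinary candidate chosen at the start. The following lemma gives conditions under which this works.

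**Lemma 3.** *Suppose $c$ is bounded away from $0$, and fix an integer $\ell\ge1$. Let $1=x_0<\dots<x_\ell$ and $u_1,\dots,u_\ell>0$ satisfy $x_j-x_{j-1}=\Theta(\epsilon)$ and $u_j=\Theta(\epsilon)$. Put $p_j=1-1/x_j$ and $\alpha_0=1$. Suppose that for $1\le j\le\ell$ the limits*
$$\alpha_j=\lim\, c\,(x_j-1)\,\phi(u_j),\qquad \beta_j=\lim\, c\,p_j\,(x_j-x_{j-1})\Big((1+u_j)\frac{x_j}{x_{j-1}}-1\Big)$$
*exist, and that $\sum_{i>j}\beta_i<\alpha_j$ for $0\le j\le\ell$. Then $\rho\le1/x_\ell+o(\epsilon)$.*

*Proof.* Put $g_0=1$ and $g_j=\sum_{i>j}\beta_i+(\ell+1-j)\zeta$ for $j\ge1$. For a small enough constant $\zeta>0$,
$$0<g_j<\alpha_j\quad\text{and}\quad g_{j-1}-g_j>\beta_j\qquad(1\le j\le\ell).\tag{3}$$

*The input.* Each candidate independently receives level $j\ge1$ with probability $\pi_j=e^{-(1-g_j)L}$, and level $0$ with the remaining probability $\pi_0=1-o(1)$. Thus $m\pi_j=ke^{g_jL}$ for $j\ge1$. A candidate $a$ of level $j$ has weight $x(a)=x_j$. Let $X=\sum_ax(a)\ge m$. Given the levels, each agent independently votes for $a$ with probability $x(a)/X$.

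We have $E[X/m-1]\le(x_\ell-1)(1-\pi_0)=o(\epsilon)$. By Markov's inequality, there is $\xi=o(\epsilon)$ such that $X\le(1+\xi)m$ with probability $1-o(1)$.

*The optimum.* Let $\bar x\in[1,x_\ell]$ be the average of the $k$ largest weights. Since $m\pi_\ell/k\to\infty$, we have $\bar x=x_\ell$ with probability $1-o(1)$. Therefore
$$E[OPT]\ge k\lambda\,E[\bar x\,m/X]\ge k\lambda\big(E[\bar x]-x_\ell E[X/m-1]\big)=k\lambda\,(x_\ell-o(\epsilon)).\tag{4}$$

*Early choices.* Fix $j\ge1$ and put $t_j=\lceil p_jn\rceil$. Note that $p_jn\to\infty$. Call a level-$j$ candidate *early* if the algorithm adds it within the first $t_j$ steps. We claim that the expected number of early level-$j$ candidates is $o(k)$.

The event $X>(1+\xi)m$ contributes $o(k)$. Let $N_a$ count the votes for $a$ in the first $t_j$ steps, and put $\nu=t_jx_j/m=(1+o(1))cL(x_j-1)$. By Chernoff's bound and (3), the expected number of level-$j$ candidates with $N_a>(1+u_j)\nu$ is at most
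$$ke^{(g_j-\alpha_j+o(1))L}=o(k).$$

For the remaining cases, fix a candidate $a$, the levels of all other candidates, and a history of $t_j$ votes. Assume that $N_a\le(1+u_j)\nu$ and $X\le(1+\xi)m$, where $X$ is computed with $a$ at level $j$. Put $\Delta=x_j-x_{j-1}$. The probability of this history with $a$ at level $j$, divided by its probability with $a$ at level $j-1$, is
$$\Big(\frac{x_j}{x_{j-1}}\Big)^{N_a}\Big(1-\frac\Delta X\Big)^{t_j}\le\exp\left(\frac{\Delta t_j}m\Big[(1+u_j)\frac{x_j}{x_{j-1}}-1+\xi\Big]\right)=e^{(\beta_j+o(1))L}.$$
The last step uses $\Delta t_j/m=\Theta(L/\epsilon)$ and $\xi=o(\epsilon)$.

The algorithm's first $t_j$ decisions depend only on the history and its own coins. So the remaining cases contribute at most
$$\frac{\pi_j}{\pi_{j-1}}\,e^{(\beta_j+o(1))L}\sum_a\Pr[a\text{ has level }j-1\text{ and is added}]\le ke^{(g_j-g_{j-1}+\beta_j+o(1))L}.$$
This is $o(k)$ by (3), which proves the claim.

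*The algorithm's value.* A candidate $a$ added at step $t$ earns at most $1$ from the current agent. Given the levels and the past, it earns at most $\lambda x(a)(1-t/n)$ in expectation from later agents. This is at most $\lambda$ unless $a$ is early, and it is always at most $\lambda x_\ell$. Since $1/\lambda=\epsilon^3/L=o(\epsilon)$,
$$E[V]\le k+k\lambda+o(k)\,\lambda(x_\ell-1)=k\lambda\,(1+o(\epsilon)).$$
Dividing by (4) proves the lemma. □

*Proof of Proposition 2.* First let $c\to c_0$. Take $h$ and $D$ from (2), and fix $D'\in(1,D)$. Put
$$\Delta=(D'-1)/\ell,\qquad x_j=1+j\Delta,\qquad u_j=\omega\big(h(x_j)/(x_j-1)\big).$$
Then $\alpha_j=c_0h(x_j)$ for all $j\ge0$. Also $p_ju_j=-h'(x_j)$, and $h'$ is continuous on $[1,D']$. Hence, uniformly in $j$,
$$\beta_j=c_0p_j\Delta\big(u_j+(1+u_j)\Delta/x_{j-1}\big)=-c_0h'(x_j)\Delta+O(\Delta^2).$$
As $\ell$ grows, $\alpha_j-\sum_{i>j}\beta_i$ therefore tends to $c_0h(D')>0$, uniformly in $j$. Lemma 3 applies for a large fixed $\ell$ and gives $\rho\le1/D'+o(1)$. Now let $D'\to D$.

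Next let $c\to\infty$. The function $\bar h(s)=(1-(s/R)^{3/2})^2$ satisfies $\bar h(0)=1$ and $\bar h'=-\sqrt{2s\bar h}$ on $[0,R]$. Fix $R'\in(0,R)$ and put
$$\Delta=R'/\ell,\qquad s_j=j\Delta,\qquad x_j=1+\epsilon s_j,\qquad u_j=\epsilon\sqrt{2\bar h(s_j)/s_j}.$$
Since $\phi(u)\sim u^2/2$ as $u\to0$, we get $\alpha_j=\bar h(s_j)$ and $\beta_j=-\bar h'(s_j)\Delta+s_j\Delta^2$. As before, Lemma 3 applies for a large fixed $\ell$, because $\bar h(R')>0$. It gives $\rho\le1-R'\epsilon+o(\epsilon)$. Now let $R'\to R$. □

When agents are scarce, uniformly random votes already give the right bound.

**Proposition 4.** *If $c\to0$ and $\lambda\ge1/\ln L$, then $\rho\le(1+o(1))(1+\lambda)\ln(1/c)/L$.*

*Proof.* Let the votes be independent and uniform. Each added candidate earns at most $1+\lambda$ in expectation, so $E[V]\le k(1+\lambda)$.

Fix $\delta\in(0,1)$ and put $s=\lfloor(1-\delta)L/\ln(1/c)\rfloor$. Then $s\to\infty$, and eventually $s\le L\le n$. A given candidate receives exactly $s$ votes with probability at least
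$$(\lambda/s)^se^{-2\lambda}\ge c^se^{-2\lambda}\ge e^{-(1-\delta+2c)L}.$$
So the number $Y$ of candidates with at least $s$ votes satisfies $E[Y]/k\to\infty$.

Given the vote count of one candidate, the count of another is stochastically decreasing in it. The indicators that make up $Y$ thus have nonpositive covariances, and $\operatorname{Var}Y\le E[Y]$. By Chebyshev's inequality, $Y\ge k$ with probability $1-o(1)$. Hence $E[OPT]\ge(1-o(1))ks$. Now let $\delta\to0$. □

## Matching Algorithms

### Warmup: an efficient algorithm

> **Algorithm 1: Randomized greedy selection**
>
> **Input:** a sample size $0\le t<n$ and a parameter $\eta>0$.
>
> 1. Observe $T=T_t$, and set $S\leftarrow\emptyset$.
> 2. Repeat $k$ times: draw $a\in A$ with probability proportional to $\exp(\eta[F_T(S\cup\{a\})-F_T(S)])$, and set $S\leftarrow S\cup\{a\}$.
> 3. Offer $S$ to all remaining agents.

**Theorem 5.** *For all $n,m,k$ and $v$ with $c>1$, Algorithm 1 with $\eta=\epsilon$ and $t=\lfloor\epsilon n\rfloor$ satisfies*
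$$E[V]\ge\gamma_k\left(1-3\Big(\frac{m\ln(m/k)}n\Big)^{1/3}\right)OPT.$$

We prove a bound that holds for every choice of the parameters.

**Lemma 6.** *Algorithm 1 satisfies*
$$E[V]\ge\gamma_k\,e^{-\eta}\Big(1-\frac tn\Big)\Big(OPT-\frac n{t+1}\cdot\frac{kL}\eta\Big).$$

*Proof.* Let $P_T$ be the law of the sequence drawn in step 2 from a sample $T$, and let $S^*$ be an optimal $k$-set. Apply (1) with $\Omega'=S^*$. By submodularity, a draw made at $S$ increases $F_T$ in expectation by at least $(F_T(S^*)-F_T(S))/k-L/\eta$. Iterating $k$ times gives
$$E_{P_T}[F_T(S)]\ge\gamma_k\big(F_T(S^*)-kL/\eta\big).$$

Adding an agent $i$ to $T$ cannot decrease any of the $k$ normalizing constants. It multiplies the product of the $k$ numerators by $e^{\eta F_i(S)}\le e^\eta$, because her marginal gains telescope. Thus $P_{T\cup\{i\}}\le e^\eta P_T$ pointwise.

Let $i$ be the agent in position $t+1$. Given $T_{t+1}$, she is a uniformly random member of it. Therefore
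$$E[V]=(n-t)\,E\,E_{P_{T_t}}[F_i(S)]\ge e^{-\eta}\,\frac{n-t}{t+1}\,E\,E_{P_{T_{t+1}}}[F_{T_{t+1}}(S)].$$
Combine the two displays with $E[F_{T_{t+1}}(S^*)]=(t+1)OPT/n$. □

*Proof of Theorem 5.* The subtracted term in Lemma 6 is at most $kL/\epsilon^2=\epsilon\,ckL\le\epsilon\,OPT$. So the ratio is at least $\gamma_k(1-\epsilon)^3\ge\gamma_k(1-3\epsilon)$. □

With a large $\eta$, the same lemma handles scarce agents.

**Corollary 7.** *Let $z=L/\max(1,\lambda)$. If $z\to\infty$, then a polynomial-time algorithm has ratio at least $(1-o(1))(\ln z)/z$.*

*Proof.* If $n\le k$, give every agent her favorite. Otherwise, one of the two baselines guarantees $k\max(1,\lambda)=kL/z$. Put $\delta=(\ln z)^{-1/2}$. Run that baseline with probability $1-\delta$. With probability $\delta$, run Algorithm 1 with $t=\lfloor(1-\delta)n\rfloor$ and $\eta=(1-\delta)\ln z$.

If $OPT\le(1-\delta)^{-3}kL/\ln z$, the baseline contributes a ratio of at least $(1-\delta)^4(\ln z)/z$. Otherwise, the subtracted term in Lemma 6 is at most $(1-\delta)OPT$. Algorithm 1 then contributes at least $\gamma_k\delta^3e^{\sqrt{\ln z}}/z$, which exceeds $(\ln z)/z$ for large $z$. □

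### Going beyond greedy selection

For the exact results we draw the whole slate at once. Let $(Z_a)_{a\in A}$ be independent standard Gaussians, and put $Z(S)=\sum_{a\in S}Z_a$.

> **Algorithm 2: Perturbed slate selection**
>
> **Input:** a sample size $0\le t<n$ and parameters $\eta>0$, $\sigma\ge0$.
>
> 1. Observe $T_t$, and draw $Z$.
> 2. Draw a $k$-set $S$ with probability proportional to $\exp(\eta[F_{T_t}(S)+\sigma Z(S)])$.
> 3. Offer $S$ to all remaining agents.

We allow the profile to be random and write $W=E[OPT]$. With $S$ ranging over $k$-sets, define
$$M_t=E\max_SF_{T_t}(S),\qquad \Phi_t=\frac1\eta\,E\ln\sum_Se^{\eta[F_{T_t}(S)+\sigma Z(S)]}.$$
Let $i$ be the agent in position $t+1$. For $\theta\in[0,1]$, let $q_t(\theta)$ be the overall expectation of $F_i(S)$ when $S$ is drawn with probability proportional to
$$\exp\big(\eta[F_{T_t}(S)+\theta F_i(S)+\sigma Z(S)]\big).$$
Thus $q_t$ interpolates between the score of an unseen agent and that of a sampled one. Algorithm 2 earns exactly $(n-t)q_t(0)$ in expectation.

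**Lemma 8.** *The following hold.*

*(i) For every $\beta>0$, we have $tW/n\le M_t\le\big(H+(e^\beta-1)tW/n\big)/\beta$. For $1\le t<n$, we have $0\le M_{t+1}-M_t\le W/t$.*

*(ii) $M_t\le\Phi_t\le M_t+H/\eta+\sigma\sqrt{2kH}$.*

*(iii) $\Phi_{t+1}-\Phi_t=\int_0^1q_t(\theta)\,d\theta$, and $q_t(1)\le M_{t+1}/(t+1)$.*

*(iv) If $\sigma=0$, then $q_t(1)\le e^\eta q_t(0)$, and*
$$E[V]\ge e^{-\eta}\Big(1-\frac tn\Big)\Big(W-\frac n{t+1}\cdot\frac H\eta\Big).$$

*Proof.* (i) For the lower bound, evaluate an optimal slate on the sample. For a fixed profile, Hoeffding's comparison gives $E\,e^{\beta F_{T_t}(S)}\le\exp((e^\beta-1)t\,OPT/n)$ for each $S$. Sum over $S$, apply Jensen's inequality, and average over profiles to get the upper bound. Clearly $M_t\le M_{t+1}\le W$. Finally, $F_T=\frac1t\sum_{j\in T}F_{T\setminus\{j\}}$ when $|T|=t+1$, so $M_{t+1}\le(1+1/t)M_t$.

(ii) For the lower bound, keep only the term of a maximizer of $F_{T_t}$, chosen independently of $Z$. For the upper bound, the sum is at most $e^H$ times its largest term, and $E\max_SZ(S)\le\sqrt{2kH}$.

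(iii) Differentiating the logarithm of the normalizing constant in $\theta$ gives the identity. At $\theta=1$ the draw is symmetric in the first $t+1$ agents, so $(t+1)q_t(1)=E[F_{T_{t+1}}(S)]\le M_{t+1}$.

(iv) Passing from $\theta=0$ to $\theta=1$ multiplies each probability by at most $e^\eta$. By (1) with $\Omega'$ consisting of one optimal slate, $(t+1)q_t(1)\ge(t+1)W/n-H/\eta$. □

### Many agents: a random sample size

To reach the constant $R$, we randomize the length of the observation phase. Put
$$t_0=\lceil\epsilon^{4/3}n\rceil,\qquad t_1=\lceil R\epsilon n\rceil,\qquad w_t=4^{-t}\binom{2t}t.$$

**Theorem 9.** *Let $c\to\infty$. Draw $t\in\{t_0,\dots,t_1-1\}$ with probability proportional to $w_t$, and run Algorithm 2 with $\eta=\epsilon^{2/3}$ and $\sigma=0$. Then $E[V]\ge(1-(R+o(1))\epsilon)\,OPT$, uniformly over score vectors and profiles.*

*Proof.* Fix a profile, so that $W=OPT$ and $H\le(1+o(1))\epsilon^3W$. Put $\mu=W/n$ and $Y_t=\Phi_t-t\mu\ge0$. Eventually $\eta\le1$ and $t_1\le n/2$. For $t<t_1$ we then have $q_t(0)\le W/(n-t_1)\le2\mu$, and hence $q_t(1)\le2e\mu$.

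The derivative $q_t'$ is $\eta$ times the expected variance of $F_i(S)$ under the draw of $S$. Likewise, $q_t''$ is $\eta^2$ times its expected third central moment. For a variable in $[0,1]$, that moment is bounded in absolute value by the mean. So $q_t$ is nondecreasing and $|q_t''|\le\eta^2q_t(1)$. The trapezoid rule gives
$$\Phi_{t+1}-\Phi_t\le\tfrac12\big(q_t(0)+q_t(1)+\eta^2\mu\big).$$

By Lemma 8, $q_t(1)\le\mu+Y_{t+1}/(t+1)$. Substituting,
$$\mu-q_t(0)\le2Y_t-\frac{2t+1}{t+1}\,Y_{t+1}+\eta^2\mu.$$
Since $w_t(2t+1)/(t+1)=2w_{t+1}$, the weighted sum telescopes. Averaging over the random $t$, we obtain
$$E[\mu-q_t(0)]\le\frac{2w_{t_0}Y_{t_0}}{\sum_{t_0\le s<t_1}w_s}+\eta^2\mu.\tag{5}$$

We have $t_0\to\infty$, $t_0=o(t_1)$ and $w_s\sim(\pi s)^{-1/2}$. So the coefficient of $Y_{t_0}$ in (5) is $(1+o(1))/\sqrt{t_0t_1}$, and $E[t]\sim t_1/3$.

Apply Lemma 8(i) and (ii) with $\beta=\sqrt{2\epsilon^3n/t_0}\to0$. This gives
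$$Y_{t_0}\le\frac H\beta+\frac{e^\beta-1-\beta}\beta\,t_0\mu+\frac H\eta\le(1+o(1))\,W\sqrt{2\epsilon^3t_0/n}.$$
Here $H/\eta=O(\epsilon^{7/3}W)$ is negligible, because the right side has order $\epsilon^{13/6}W$. As $\eta^2=o(\epsilon)$, inequality (5) becomes $nE[\mu-q_t(0)]\le(\sqrt{2/R}+o(1))\epsilon W$. Therefore
$$W-E[V]=nE[\mu-q_t(0)]+E[t\,q_t(0)]\le\Big(\sqrt{2/R}+\frac R3+o(1)\Big)\epsilon W.$$
Finally, $R^3=9/2$ means that $\sqrt{2/R}=2R/3$. □

### The critical window

**Theorem 10.** *If $c\to c_0\in(0,\infty)$, then $\rho\ge r(c_0)-o(1)$.*

In this range $q_t(0)$ and $q_t(1)$ may differ by a constant factor, and the trapezoid rule no longer suffices. The purpose of the Gaussian perturbation is to make $q_t$ almost log-convex. The amount of noise needed does not depend on $n$, $m$ or $k$.

**Lemma 11.** *For every $\eta>1$ and integer $d\ge1$, there is $\sigma=\sigma(\eta,d)$ with the following property. If $m\ge k+d$ and $v_{d+1}\le\eta^{-2}$, then for all $t$ and all $\theta\in[0,1]$,*
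$$q_t(\theta)\le e^{3/\eta}\,q_t(0)^{1-\theta}q_t(1)^\theta.$$

*Proof.* Put $\delta=\eta^{-2}$. By Hölder's inequality, bounds of this form are preserved under sums and averages. We may therefore condition on the profile and the order. Write $F=F_i$ and $B=\{a:F(a)>\delta\}$, so that $1\le|B|\le d$. We also condition on $Z_a$ for all $a\notin B$.

*Reduction to patterns.* Replace $\theta F(S)$ by $\theta F(S\cap B)$ in the exponent, and let $q(\theta)$ be the resulting expectation of $F(S)$. Since $0\le F(S)-F(S\cap B)\le\delta$, each probability changes by a factor between $e^{-1/\eta}$ and $e^{1/\eta}$. It suffices to prove
$$q(\theta)\le e^{1/\eta}\,q(0)^{1-\theta}q(1)^\theta.\tag{6}$$

Call $S\cap B$ the *pattern* of $S$. The empty pattern is possible because $m\ge k+d$. Given $Z$, the odds of a pattern $J$ against the empty pattern are
$$w_J=C_J\exp\big(\eta[\theta F(J)+\sigma Z(J)]\big),$$
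where $C_J>0$ is a constant and $w_\emptyset=1$. We omit impossible patterns. Given the empty pattern, the mean of $F(S)$ is a constant $f_0\in[0,\delta]$. Given a nonempty pattern $J$, we have $F(S)=F(J)>\delta$.

Unless stated otherwise, sums and products below run over nonempty patterns. Let $P_J=w_J/(1+\sum_{J'}w_{J'})$ be the probability of pattern $J$. Then
$$q(\theta)=E\Big[f_0P_\emptyset+\sum_JF(J)P_J\Big].$$
Define
$$\psi_J=\frac{w_J}{1+w_J},\qquad \mu_J(\theta)=E[\psi_J],\qquad Q(\theta)=f_0+\sum_JF(J)\mu_J(\theta).$$
Clearly $q\le Q$, and each $\mu_J$ is nondecreasing.

*The function $Q$ is almost log-convex.* Put $Y_J=Z(J)/\sqrt{|J|}$ and $s=F(J)/(\sigma\sqrt{|J|})\le1/\sigma$. Then $\psi_J=g(Y_J+\theta s)$ for a fixed function $g\ge0$. Shifting the Gaussian density gives
$$\mu_J(\theta)=e^{-\theta^2s^2/2}\,E\big[g(Y_J)e^{\theta sY_J}\big].$$
The last expectation is log-convex in $\theta$, so $\mu_J(\theta)\le e^{s^2/8}\mu_J(0)^{1-\theta}\mu_J(1)^\theta$. Summing,
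$$Q(\theta)\le e^{1/(8\sigma^2)}\,Q(0)^{1-\theta}Q(1)^\theta.\tag{7}$$

Put $\kappa=\sqrt{1-1/d}$. Choose $\tau=\tau(\eta,d)>0$ so small that
$$\zeta:=2^d\tau+4^d\tau^{(1-\kappa)/(1+\kappa)}/\delta\ \le\ 1-e^{-1/(2\eta)}.$$

*Case 1: $\mu_J(1)\le\tau$ for every nonempty $J$.* Fix $\theta$ and put $\mu=\max_J\mu_J(\theta)\le\tau$. From $1+\sum w_J\le\prod(1+w_J)$ we get
$$P_\emptyset\ge1-\sum_J\psi_J,\qquad P_J\ge\psi_J\Big(1-\sum_{J'\ne J}\psi_{J'}\Big).$$
For $J\ne J'$, the correlation of $Y_J$ and $Y_{J'}$ is $|J\cap J'|/\sqrt{|J||J'|}\in[0,\kappa]$. Since $0\le\psi_J\le1$, hypercontractivity gives $E[\psi_J\psi_{J'}]\le\mu^{2/(1+\kappa)}$. Also $Q(\theta)\ge f_0+\delta\mu$. Hence
$$Q(\theta)-q(\theta)\le2^d\tau f_0+4^d\mu^{2/(1+\kappa)}\le\zeta\,Q(\theta).$$
Thus $q\le Q\le e^{1/(2\eta)}q$ on $[0,1]$, and (7) implies (6) once $\sigma^2\ge\eta/4$.

*Case 2: $\mu_J(1)>\tau$ for some nonempty $J$.* Since $1-P_\emptyset\ge\psi_J$, we have $q(1)\ge\delta\tau$. We show that $q$ is nearly constant.

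The derivative $q'$ is $\eta$ times the expected covariance of $F(S)$ and $F(S\cap B)$ under the draw of $S$. Both lie in $[0,1]$, and the second is determined by the pattern. Therefore
$$|q'(\theta)|\le\eta\sum_{\{J,J'\}}E[P_JP_{J'}],$$
where the sum is over pairs of distinct patterns, now including $\emptyset$.

For such a pair, $G=\ln(w_J/w_{J'})$ is Gaussian with standard deviation at least $\eta\sigma$, so its density is at most $1/(\eta\sigma)$. Moreover $P_JP_{J'}\le e^G/(1+e^G)^2$, and this function of $G$ has integral $1$ over the real line. It follows that $|q'|\le4^d/\sigma$.

All values of $q$ on $[0,1]$ are thus within a factor $1\pm4^d/(\sigma\delta\tau)$ of $q(1)$. This gives (6) when $\sigma$ is large in terms of $\eta$ and $d$. □

*Proof of Theorem 10.* Suppose that $\rho<r'<r(c_0)$ along a subsequence, where $r'$ is a constant. For each term, take a score vector $v$ for which no algorithm has ratio $r'$. There are finitely many profiles and deterministic algorithms, so the minimax theorem applies to the payoff $E[V]-r'\,OPT$. It yields a random profile on which the best expected value $U$ of any algorithm satisfies $U\le r'W$.

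The first baseline gives $U\ge ckL$. Hence
$$\limsup H/U\le1/c_0,\qquad \sqrt{kH}/U\to0.\tag{8}$$
Lemma 8(iv) with $\eta=1$ and $t=\lfloor n/2\rfloor$ gives $U\ge(W-2H)/(2e)$. So $W/U$ is bounded.

*Step 1: few positions have a large score.* We claim that for each $\delta>0$ there is a constant $d$ such that eventually $v_d\le\delta$.

Suppose that $v_d>\delta$ and $m/k\ge d$. A random $k$-set meets an agent's top $d$ candidates with probability at least $1-e^{-kd/m}\ge kd/(2m)$. So every profile has $OPT\ge K:=\delta d\,ckL/2$. Put $\eta=(H/K)^{1/3}$. If $d$ is a large enough constant, then eventually $1-3\eta>r'$. But Lemma 8(iv) with $t=\lfloor\eta n\rfloor$ gives ratio at least $1-3\eta$ on every profile. This contradicts the choice of $v$ and proves the claim.

*Step 2: a differential inequality.* By Lemma 8(i) and the Arzelà–Ascoli theorem, we may pass to a subsequence on which $M_{\lceil pn\rceil}/U$ converges locally uniformly on $(0,1]$ to a locally Lipschitz function $f(p)$. By Lemma 8(i) and (8),
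$$\frac p{r'}\le f(p)\le\frac{1/c_0+(e^\beta-1)\,p\,f(1)}\beta\qquad\text{for all }\beta>0.\tag{9}$$

Let $\Lambda(x,y)=\int_0^1x^{1-\theta}y^\theta\,d\theta$. This function is nondecreasing in each argument and homogeneous of degree one. For $y>x>0$, it equals $(y-x)/\ln(y/x)$.

Fix $\eta>1$. Take $d$ from Step 1 with $\delta=\eta^{-2}$, and take $\sigma$ from Lemma 11. No algorithm earns more than $U$, so $q_t(0)\le U/(n-t)$. Lemmas 8(iii) and 11 give
$$\Phi_{t+1}-\Phi_t\le e^{3/\eta}\,\Lambda\Big(\frac U{n-t},\frac{M_{t+1}}{t+1}\Big).$$
Sum over $t$, divide by $U$, and pass to the limit using Lemma 8(ii) and (8). For $0<p_1<p_2<1$, we obtain
$$f(p_2)-f(p_1)\le\frac1{c_0\eta}+e^{3/\eta}\int_{p_1}^{p_2}\Lambda\Big(\frac1{1-p},\frac{f(p)}p\Big)\,dp.$$
The function $f$ does not depend on $\eta$, so we may let $\eta\to\infty$. Writing $x=1/(1-p)$ and $y=f(p)/p$, we conclude that
$$f'(p)\le\Lambda(x,y)\qquad\text{for almost every }p.\tag{10}$$

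*Step 3: comparison with (2).* Let $D=1/r(c_0)$, and restrict to those $p$ with $1<x\le D$. By (9), $y\ge1/r'>D\ge x$. Using $px=x-1$, define
$$\tilde h=f\ln\frac f{px}-f+px=(x-1)\,\phi\Big(\frac yx-1\Big)>0.$$
This function is locally Lipschitz. By (10), almost everywhere
$$\frac{d\tilde h}{dp}=f'\ln\frac yx-(y-x)-p\Big(\frac yx-1\Big)\frac{dx}{dp}\le-p\Big(\frac yx-1\Big)\frac{dx}{dp}.$$
As a function of $x$, it therefore satisfies
$$\tilde h'(x)\le-\frac{x-1}x\ \omega\Big(\frac{\tilde h(x)}{x-1}\Big).\tag{11}$$

Since $\beta$ in (9) is arbitrary, $f(p)\to0$ as $p\to0$. Now take $\beta=\ln(y/x)$, for which $e^\beta p\le f(p)$. As $px<f$, inequality (9) gives
$$\tilde h\le\beta f(p)\le1/c_0+f(p)f(1).$$
Hence $\limsup_{x\downarrow1}\tilde h(x)\le1/c_0=h(1)$.

Because $\omega$ is increasing, (2) and (11) show that $\tilde h-h$ is nonincreasing on every interval where it is positive. So $\tilde h\le h$ on $(1,D]$. This gives $\tilde h(D)\le h(D)=0$, which contradicts $\tilde h>0$. □

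### Proof of Theorem 1

Part (a) follows from Proposition 2 and Theorem 9, since $R\epsilon=(9/(2c))^{1/3}$. Part (b) follows from Proposition 2 and Theorem 10. Part (c) follows from Proposition 4 and Corollary 7, where $z=1/c$.

For the upper bound in (d), apply Proposition 4 with $n=\lceil m/\ln L\rceil$. For the lower bound, take any sequence of values of $n$. By passing to subsequences, we may assume that $z=L/\max(1,\lambda)$ either tends to infinity or is bounded. In the first case, Corollary 7 and $z\le L$ give $\rho\ge(1-o(1))(\ln L)/L$. In the second case, $c$ is eventually bounded away from $0$, and by (a) and (b) so is $\rho$. □

## Conclusions and Future Directions

When $m/k\to\infty$ and $n\ge m$, a constant ratio is attainable exactly when $n=\Omega(m\ln(m/k))$. The regret can vanish exactly when $n/(m\ln(m/k))\to\infty$. We have found the optimal ratio on both sides of this threshold and at the threshold itself. In each case of Theorem 1, plurality is asymptotically the hardest scoring rule. Arbitrary profiles in random order are also asymptotically no harder than independent draws from an unknown distribution.

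Two questions remain open. Our lower bounds require $m/k\to\infty$, so for bounded $m/k$ Theorem 5 applies but we do not know the sharp constants. We also do not know the best polynomial-time ratio in the critical window when $k$ grows, where the cost of learning and the hardness of maximum coverage may interact.
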